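# Critical multipliers with several capacity constraints: Scheduling ore and waste in open-pit mines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The critical multiplier algorithm solves the LP relaxation of the multi-period precedence constrained knapsack problem with one capacity constraint per period. We extend it to any number of constraints, and to minimum ore deliveries. The extension requires that weights and profits depend linearly on two attributes of each item (ore and waste), that discounted unit revenues and costs do not increase, and that capacity ratios shift only in favour of waste. One parametric closure computation then reduces the relaxation exactly to an LP with two variables per period.

Suppose that a fixed number of nonnegative weight vectors and the profit vector together have rank at most two, profits are discounted, and capacities are constant. Then we solve the relaxation in $O(mn\log n+nT)$ operations, for $n$ items, $T$ periods and a precedence graph of size $m$. In contrast, with two constraints per period, either rank three or a single violation of the condition on capacities makes the relaxation as hard as general linear programming.

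*Keywords:* Precedence constraints, Mine scheduling, Parametric closure, Strongly polynomial algorithms

## 1 Introduction

In the Multi-period Precedence-Constrained Knapsack Problem (MPPCKP), items are assigned to periods $1,\dots,T$ so as to maximize discounted profit. No item may be taken earlier than its predecessors, and each period has limited resources. In open-pit mining the items are blocks of rock, and there are usually several resources, such as the truck fleet and the processing plant.

Let $G=(\mathcal V,\mathcal A)$ be the precedence digraph, $n=|\mathcal V|$ and $m=|\mathcal V|+|\mathcal A|$. Put
$$P=\{x\in[0,1]^{\mathcal V}: x_v\le x_{v'}\text{ for all }(v',v)\in\mathcal A\}.$$
Resource $r=1,\dots,R$ has a weight vector $q^r$ and capacities $c_{rt}>0$, and $p(t)$ is the profit vector of period $t$. Figure 1 shows the relaxation, in which $x^t_v$ is the fraction of item $v$ taken by period $t$.

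$$
\begin{aligned}
LP=\max\ &\sum_{t=1}^T p(t)\cdot(x^t-x^{t-1})\\
\text{s.t. }\ &q^r\cdot(x^t-x^{t-1})\le c_{rt} &&\forall r,t\\
&x^{t-1}\le x^t,\quad x^t\in P&&\forall t\\
&x^0=0
\end{aligned}
$$

Fig. 1. The LP relaxation with $R$ resources

For $R=1$ and discounted profits, Moreno, Espinoza and Goycoolea [10, Theorem 3.2] proved that the periods can be solved separately, using the nested pits of one parametric closure problem. Chicoisne et al. [3] gave an $O(mn\log n)$ bound for this *critical multiplier algorithm*. With two resources the periods no longer separate (see Section 5).

The usual method for several resources is that of Bienstock and Zuckerberg [1] (see also [11]). It is fast in practice, but we know of no polynomial bound for it. Tan and Ramani [13] and Godoy and Dimitrakopoulos [7] (see also [6]) choose mining rates by linear programming in the plane of cumulative ore and waste. We use the same plane. To our knowledge, it has not been established when such an aggregated model is exact.

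Our main theorem does so under two assumptions.

**(A1)** There are attributes $u\in\mathbb R^{\mathcal V}$ and $w\in\mathbb R_+^{\mathcal V}$ with
$$q^r=a_ru+b_rw,\qquad p(t)=\alpha_tu-\beta_tw.$$
Here $a_r,b_r\ge0$ and $a_r+b_r>0$, and the sequences $\alpha_t,\beta_t$ are nonnegative and nonincreasing.

We call $u$ ore and $w$ waste, although they may equally be metal content and tonnage. Number the resources so that $b_r/(a_r+b_r)$ is nondecreasing. Given minimum deliveries $\ell_t\ge0$, let $LP(\ell)$ be $LP$ with the additional rows
$$u\cdot(x^t-x^{t-1})\ge\ell_t\qquad\forall t.$$
If $u\ge0$, then $LP(0)$ is simply $LP$.

**(A2)** The ratios $c_{rt}/c_{r't}$ for $r<r'$, and $\ell_t/c_{rt}$ for all $r$, are nonincreasing in $t$.

Constant capacities and deliveries satisfy (A2). So does any capacity sequence when $R=1$ and $\ell=0$.

Section 2 proves the main theorem, which contains that of [10]. Section 3 gives strongly polynomial algorithms in two cases. Section 4 shows that, without either assumption, two resources suffice to encode every linear program. This matters because (A1) excludes mines in which tonnage, ore tonnage and value vary independently and both tonnages are constrained.

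## 2 Solving the LP relaxation with two attributes

### 2.1 One period

We first restate the single-period theory of [10] in the form that we need. For $\lambda>0$, let $x(\lambda)$ be the maximal maximizer of $(u-\lambda w)\cdot x$ over $P$. It is a 0/1 vector that grows as $\lambda$ decreases. All its values, the *critical pits*, can be found in $O(mn\log n)$ operations [3,5]. Let $\bar U=\max\{u\cdot x:x\in P\}$, and define
$$\psi(s)=\min\{w\cdot x: x\in P,\ u\cdot x=s\},\qquad 0\le s\le\bar U.$$
This function is convex and nonnegative with $\psi(0)=0$, so it is nondecreasing.

**Lemma 2.1** *The critical pits yield a nondecreasing piecewise linear path $X:[0,\bar U]\to P$, with at most $n$ pieces, such that $X(0)=0$, $u\cdot X(s)=s$ and $w\cdot X(s)=\psi(s)$.*

**Proof.** List the critical pits in increasing order. The first has no waste and nonnegative ore. If its ore is zero, replace it by the zero vector. Otherwise put the zero vector before it.

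Two consecutive critical pits are both optimal for some $\lambda>0$, so their difference has ore equal to $\lambda$ times its waste. That waste is positive, since otherwise the smaller pit would never be maximal. Hence ore increases strictly along the list. Letting $\lambda\to0$ shows that it ends at $\bar U$.

Define $X$ by linear interpolation. Each $X(s)$ maximizes $(u-\lambda w)\cdot x$ for some $\lambda>0$, so it has the least waste among the points of $P$ with ore $s$. □

We write $\psi(s)=\max_j(\sigma_js-\eta_j)$, with one line for each piece. All $\sigma_j$ and $\eta_j$ are nonnegative. If $\bar U=0$, we use the zero line.

### 2.2 Several periods and several resources

Put $\alpha_{T+1}=\beta_{T+1}=0$ and $U_0=W_0=0$, and let $\Delta$ denote the increment from period $t-1$ to period $t$. The *aggregated problem* has $2T$ variables:

$$
\begin{aligned}
AP=\max\ &\sum_{t=1}^T\big[(\alpha_t-\alpha_{t+1})U_t-(\beta_t-\beta_{t+1})W_t\big]\\
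\text{s.t. }\ &a_r\Delta U_t+b_r\Delta W_t\le c_{rt}&&\forall r,t\\
&\Delta U_t\ge\ell_t,\quad \Delta W_t\ge0&&\forall t\\
&U_t\le\bar U,\quad W_t\ge\psi(U_t)&&\forall t.
\end{aligned}
$$

We call its feasible solutions *plans*.

**Theorem 2.2** *Assume (A1) and (A2). Then $LP(\ell)$ is feasible if and only if $AP$ is, and their optimal values agree. From the critical pits and an optimal plan, $O((n+R)T)$ operations give an optimal solution of $LP(\ell)$ of the form*
$$x^t=(1-\theta_t)\,x^{t-1}+\theta_t\,X(e_t),\qquad 0\le\theta_t\le1,\quad e_1\le\dots\le e_T.\tag{1}$$

Thus each period removes a uniform fraction of what remains of a target pit, and the target pits are nested.

The difficulty is that a plan need not come from any schedule. The first lemma below moves a plan onto a convex curve, with no less cumulative ore and no more cumulative waste in any period. The second shows that such curves can be realized.

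**Lemma 2.3** *Assume (A2). From any plan $(U,W)$ one can compute, in $O(RT)$ operations, a plan $(U',W')$ and a convex piecewise linear function $H$ on $[0,U_T]$ such that:*

(i) *$U'\ge U$, $W'\le W$ and $U'_T=U_T$;*

(ii) *$H\ge\psi$, $H(0)=0$ and $H(U_T)=\psi(U_T)$;*

(iii) *$W'_t=H(U'_t)$, and $H$ is linear on $[U'_{t-1},U'_t]$, for every $t$.*

**Proof.** First replace $W_t$ by $\min\{W_t,\psi(U_T)\}$. The increments stay nonnegative and do not increase, and $\psi(U_t)\le\psi(U_T)$. So we still have a plan, now with $W_T=\psi(U_T)$. If $U_T=0$, we are done.

Otherwise let $H$ be the lower convex envelope of the points $(U_t,W_t)$, $0\le t\le T$. It satisfies (ii) because $\psi$ is convex. Represent its vertices by increasing period indices, starting at $0$ and ending at $T$. We keep these points and treat each edge separately.

Consider an edge from index $i$ to index $k$, with slope $\sigma\ge0$. If $\sigma=0$, the intermediate points already lie on it, since $W$ is nondecreasing. Suppose $\sigma>0$, and for $i\le t\le k$ define
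$$\rho_r=a_r+b_r\sigma,\qquad D_t=W_t-W_i-\sigma(U_t-U_i),\qquad f_{rt}=U_t+\frac{b_r}{\rho_r}D_t.$$
We have $D_t\ge0$ and $D_i=D_k=0$. The ratio $b_r/\rho_r$ is nondecreasing in $r$ and at most $1/\sigma$. Therefore
$$U_t\le f_{1t}\le\dots\le f_{Rt}\le U_t+D_t/\sigma.\tag{2}$$
For $i<t\le k$, direct substitution gives
$$f_{rt}-f_{r,t-1}=\frac{a_r\Delta U_t+b_r\Delta W_t}{\rho_r}\le\frac{c_{rt}}{\rho_r}.\tag{3}$$

The most ore that period $t$ can produce along this edge is $\mu_t=\min_r c_{rt}/\rho_r$. Let $r(t)$ be the largest index attaining the minimum. Assumption (A2) has two consequences.

*The index $r(t)$ is nonincreasing.* Let $r=r(t-1)<r'$. Then
$$c_{rt}/c_{r't}\le c_{r,t-1}/c_{r',t-1}<\rho_r/\rho_{r'},$$
so $r'$ does not attain the minimum in period $t$.

*We have $\mu_t\ge\ell_t$.* Since $D_{i+1}\ge0$, every $r$ satisfies
$$\rho_r\ell_{i+1}\le a_r\Delta U_{i+1}+b_r\Delta W_{i+1}\le c_{r,i+1}.$$
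As $\ell_t/c_{rt}$ is nonincreasing, $\rho_r\ell_t\le c_{rt}$ for all $t>i$.

Now define, backwards in time,
$$U'_k=U_k,\qquad U'_{t-1}=\max\{U_{t-1},\,U'_t-\mu_t\},\qquad W'_t=W_i+\sigma(U'_t-U_i).$$
Then $U'_t\ge U_t$, and
$$\Delta U'_t=\min\{U'_t-U_{t-1},\mu_t\}\in[\ell_t,\mu_t].$$
So the delivery and capacity constraints hold.

We claim that $U'_t\le f_{r(t),t}$ for $i<t\le k$. This is clear for $t=k$. If it holds for $t$, then (3) gives $U'_t-\mu_t\le f_{r(t),t-1}$. Together with (2), this yields
$$U'_{t-1}\le f_{r(t),t-1}.\tag{4}$$
For $t-1>i$ the right side is at most $f_{r(t-1),t-1}$, because $r(t)\le r(t-1)$. This proves the claim.

Taking $t=i+1$ in (4) gives $U'_i=U_i$, so consecutive edges fit together. The claim and (2) give $U'_t\le U_t+D_t/\sigma$, which is the same as $W'_t\le W_t$. All new points lie on the graph of $H\ge\psi$, so they form a plan.

The envelope of sorted points takes $O(T)$ operations, and the numbers $\mu_t$ take $O(RT)$. □

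The next construction cuts a convex function by successive lines. This device is borrowed from the embedding of Chacon and Walsh [2] in probability theory.

**Lemma 2.4** *Let $E\le\bar U$, and let $H$ be convex on $[0,E]$ with $H\ge\psi$, $H(0)=0$ and $H(E)=\psi(E)$. Given $0=U_0\le\dots\le U_T\le E$ and the values $H(U_t)$, one can compute in $O(nT)$ operations vectors $0=x^0\le\dots\le x^T$ in $P$, of the form (1), with $u\cdot x^t=U_t$ and $w\cdot x^t=H(U_t)$.*

**Proof.** Replace $H$ by its linear interpolation at $U_0,\dots,U_T,E$. This preserves the hypotheses. Put $e_0=0$. If $U_t=U_{t-1}$, take $\theta_t=0$ and $e_t=e_{t-1}$.

Otherwise let $L_t$ be the line that agrees with $H$ on $[U_{t-1},U_t]$, and put
$$e_t=\max\{s\in[0,E]:L_t(s)\ge\psi(s)\},\qquad \theta_t=\frac{U_t-U_{t-1}}{e_t-U_{t-1}}.$$
We have $e_t\ge U_t$, so $\theta_t\in(0,1]$. Since $L_t(E)\le H(E)=\psi(E)$, continuity gives $L_t(e_t)=\psi(e_t)$.

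Let $t'$ be the last earlier period for which a line was defined, if there is one. By convexity, $L_t\ge L_{t'}$ to the right of $U_{t'}=U_{t-1}$, and in particular at $e_{t'}$. Hence $e_t\ge e_{t'}=e_{t-1}$.

Inductively $x^{t-1}\le X(e_{t-1})\le X(e_t)$. So (1) gives $x^t\in P$ and $x^{t-1}\le x^t\le X(e_t)$. The ore–waste pairs of $x^{t-1}$ and $X(e_t)$ both lie on $L_t$, and therefore so does that of $x^t$. Its ore is $U_t$ by the choice of $\theta_t$.

Each $e_t$ is found by scanning the pieces of $\psi$, so a period costs $O(n)$ operations. □

**Proof of Theorem 2.2.** A feasible solution of $LP(\ell)$ gives the plan $U_t=u\cdot x^t$, $W_t=w\cdot x^t$. Summation by parts shows that the two have the same value.

Conversely, take any plan and apply Lemma 2.3. The value does not decrease, since $\alpha_t\ge\alpha_{t+1}$ and $\beta_t\ge\beta_{t+1}$. Lemma 2.4 with $E=U_T$ then gives a schedule with exactly the ore and waste of the new plan in each period. By (A1), it is feasible for $LP(\ell)$ and has the value of that plan. □

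To recover [10, Theorem 3.2], take $R=1$, $u=p$, $w=q^1$, $(a_1,b_1)=(0,1)$ and $\beta=\ell=0$. The delivery rows do not affect the value here. Indeed, for any solution of $LP$, the running maxima of $p\cdot x^t$ form a plan together with $W_t=w\cdot x^t$. Problem $AP$ is solved by letting $W_t$ be the accumulated capacity and $U_t$ the single-period optimum for that capacity.

The proof gives the following procedure.

**Algorithm 1.** TARGET PIT ALGORITHM

(i) Compute the critical pits of $(u,w)$, and from them $X$ and $\psi$.

(ii) Find an optimal plan for $AP$.

(iii) Move it onto a convex curve by Lemma 2.3.

(iv) Compute $e_t$ and $\theta_t$ by Lemma 2.4, and return the schedule (1).

## 3 Strongly polynomial cases

Step (ii) is a linear program with $2T$ variables, so it takes polynomial time. We do not know whether it is strongly polynomial under (A1) and (A2) alone. We prove that it is in two cases.

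### 3.1 Proportional capacities

The first result needs no attributes to be specified in advance.

**Theorem 3.1** *Fix $R$. Suppose that $q^1,\dots,q^R\ge0$, that $p(t)=d_tp$ with $d_1\ge\dots\ge d_T\ge0$, and that $c_{rt}=k_rc_t$ with $k_r,c_t>0$. If $p,q^1,\dots,q^R$ have rank at most two, then $LP$ can be solved in $O(mn\log n+nT)$ arithmetic operations and comparisons.*

This matches the bound of [3] for one resource, with $nT$ accounting for the output.

We first study $AP$ when $\beta=\ell=0$ and $c_{rt}=c_t$. Put $C_t=c_1+\dots+c_t$ and
$$g(\sigma)=\max_r(a_r+b_r\sigma),\qquad\sigma\ge0.$$
Rows that are not needed to describe $g$ are redundant for nonnegative increments, so we delete them. Then $b_1<\dots<b_R$, and there are $0=\kappa_0<\dots<\kappa_R=\infty$ such that $g(\sigma)=a_r+b_r\sigma$ on $[\kappa_{r-1},\kappa_r)$.

By a *curve* we mean a convex piecewise linear function $H\ge\psi$ on an interval $[0,E]$, with $H(0)=0$. For a curve, define
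$$\tau_H(s)=\int_0^s g(H'(z))\,dz,\qquad H^*(\sigma)=\max_{0\le s\le E}(\sigma s-H(s)).$$
Thus $\tau_H(s)$ is the capacity needed to reach ore $s$ along $H$. We use two facts.

First, a plan $(U,W)$ and a curve $H$ returned by Lemma 2.3 satisfy
$$\tau_H(U_t)\le C_t.\tag{5}$$
Indeed, $H$ is linear within each period, so period $t$ adds $\max_r(a_r\Delta U_t+b_r\Delta W_t)\le c_t$ to $\tau_H$.

Second, every curve on $[0,\bar U]$ defines a *full-speed plan*
$$U_t=\max\{s\le\bar U:\tau_H(s)\le C_t\},\qquad W_t=H(U_t).$$
It is feasible because either $\tau_H(U_{t-1})=C_{t-1}$ or $U_{t-1}=U_t=\bar U$. In both cases,
$$a_r\Delta U_t+b_r\Delta W_t\le\tau_H(U_t)-\tau_H(U_{t-1})\le c_t.$$

For $\sigma\in[\kappa_{r-1},\kappa_r)$ and $\xi\in\mathbb R^{R-1}$, put
$$\Lambda(\sigma,\eta;s,\xi)=g(\sigma)s-b_r\eta+\sum_{j<r}(b_{j+1}-b_j)\xi_j.$$

**Lemma 3.2** *Let $H$ be a curve on $[0,E]$, and put $\xi^H_j=H^*(\kappa_j)$. For all $s\in[0,E]$ and $\sigma\ge0$,*
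$$\tau_H(s)\ge\Lambda(\sigma,H^*(\sigma);s,\xi^H),$$
*with equality if $s$ attains the maximum defining $H^*(\sigma)$.*

**Proof.** Let $\sigma\in[\kappa_{r-1},\kappa_r)$, and let $s_r$ attain $H^*(\sigma)$. Put $s_0=0$, and for $1\le j<r$ let $s_j$ be the least point attaining $H^*(\kappa_j)$. These points are nondecreasing, and the slopes of $H$ on $(s_{j-1},s_j)$ lie in $[\kappa_{j-1},\kappa_j]$.

Integrating piece by piece and using $a_j-a_{j+1}=\kappa_j(b_{j+1}-b_j)$, we obtain
$$\tau_H(s_r)=a_rs_r+b_rH(s_r)+\sum_{j<r}(b_{j+1}-b_j)\big(\kappa_js_j-H(s_j)\big).$$
This is the asserted equality.

The slopes of $H$ are at most $\sigma$ to the left of $s_r$ and at least $\sigma$ to the right. Since $g$ is nondecreasing, $\tau_H(s)\ge\tau_H(s_r)+g(\sigma)(s-s_r)$, which is the inequality. □

**Proposition 3.3** *Let $R$ be fixed, $\beta=\ell=0$ and $c_{rt}=c_t$. Given $\psi$, an optimal plan can be found in $O(nT)$ operations.*

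**Proof.** Let $\mathcal L(\xi)$ consist of the pairs $(\sigma_j,\eta_j)$ that describe $\psi$ and the pairs $(\kappa_j,\xi_j)$ for $1\le j<R$. Consider the following linear program in $U$ and $\xi$:
$$
\begin{aligned}
Q=\max\ &\textstyle\sum_t(\alpha_t-\alpha_{t+1})U_t\\
\text{s.t. }\ &\Lambda(\sigma,\eta;U_t,\xi)\le C_t&&\forall t,\ \forall(\sigma,\eta)\in\mathcal L(\xi)\\
&U_t\le\bar U\quad\forall t,\qquad\xi\ge0.
\end{aligned}
$$

Take an optimal plan and its curve $H$ from Lemma 2.3, and let $\xi=\xi^H\ge0$. Every $(\sigma,\eta)\in\mathcal L(\xi)$ has $\eta\ge H^*(\sigma)$. Lemma 3.2 and (5) then show that $(U,\xi)$ is feasible for $Q$. Hence $Q\ge AP$.

Conversely, let $(U,\xi)$ be feasible for $Q$, and define on $[0,\bar U]$ the curve
$$H(s)=\max\{\sigma s-\eta:(\sigma,\eta)\in\mathcal L(\xi)\}.$$
Then $\xi^H\le\xi$. If $U_t\ge0$, choose a pair $(\sigma,\eta)$ attaining $H(U_t)$. We have $\eta=H^*(\sigma)$, and the equality in Lemma 3.2 gives
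$$\tau_H(U_t)=\Lambda(\sigma,\eta;U_t,\xi^H)\le\Lambda(\sigma,\eta;U_t,\xi)\le C_t.$$
So the full-speed plan of $H$ has cumulative ore at least $U_t$ in every period. This is also true when $U_t<0$. An optimal solution of $Q$ therefore gives an optimal plan, in $O(nT)$ further operations.

It remains to solve $Q$. A row with $g(\sigma)=0$ can occur only for $R=1$ and $\sigma=\eta=0$, and it is vacuous. For given $\xi$, the best $U_t$ is thus a minimum of at most $n+R$ affine functions of $\xi$. So $Q$ maximizes a sum of $T$ such minima over $\mathbb R^{R-1}_+$. This is the dual of a linear multiple-choice knapsack problem with $R-1$ linking rows. For a fixed number of linking rows, Zemel [14] solves it in time linear in the total number of affine functions, here $O(nT)$. □

**Proof of Theorem 3.1.** Rescale the rows so that $c_{rt}=c_t$. If the $q^r$ have rank at most one, a single row implies the others and [3,10] apply. Otherwise discard the zero rows. Two of the remaining vectors, say $u$ and $w$, generate the cone spanned by all of them. Write $q^r=a_ru+b_rw$ with $a_r,b_r\ge0$, and $p=\alpha u+\beta w$ with real $\alpha,\beta$. Up to exchanging $u$ and $w$, there are three cases.

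*Case 1: $\alpha,\beta\le0$.* The zero schedule is optimal.

*Case 2: $\alpha>0\ge\beta$.* Theorem 2.2 applies, and its proof gives an optimal schedule along a curve $H$. Its cumulative profit $p\cdot x^t=\alpha U_t+\beta H(U_t)$ is a concave function of $U_t$. Stop mining at the first $t\ge0$ at which this profit is largest. The objective does not decrease, and now $p\cdot x^t$ is nondecreasing.

So the rows $p\cdot(x^t-x^{t-1})\ge0$ can be added without changing the optimal value. Since $u=(p-\beta w)/\alpha$, the resulting problem is $LP(0)$ for the attributes $(p,w)$, with no waste cost. Proposition 3.3 and Theorem 2.2 solve it.

*Case 3: $\alpha,\beta>0$.* Let $(y^*,\kappa)$ maximize $\alpha y+\beta z$ over the polygon
$$\{(y,z)\ge0: a_ry+b_rz\le1\ \ \forall r\},$$
and scale $p$ so that the maximum is $1$. Write $p(\mathcal V)=\sum_vp_v$, and similarly for $u$ and $w$. Either $w(\mathcal V)\ge\kappa p(\mathcal V)$ or $u(\mathcal V)\ge y^*p(\mathcal V)$. By symmetry, assume the former.

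Write $q^r=a'_rp+b'_rw$. Then $a'_r\ge0$ and $a'_r+b'_r\kappa\le1$. Add the valid rows $p\cdot(x^t-x^{t-1})\le c_t$, and drop the rows with $b'_r<0$. For the attributes $(p,w)$, this relaxation falls under Proposition 3.3. It satisfies
$$g(\kappa)=1=\min g,\qquad \bar U=p(\mathcal V),\qquad\psi(\bar U)=w(\mathcal V).$$
The last equality holds because $p\ge0$, and $p_v=0$ implies $w_v=0$.

Solve its aggregated problem and apply Lemma 2.3. Extend the resulting curve $H$ to $[0,\bar U]$ by $\psi$. It remains convex, because $H\ge\psi$ with equality at the junction. Put
$$\tilde H(s)=\max\{H(s),\kappa s\}.$$
Then $\tilde H(\bar U)=\psi(\bar U)$. Also $\tau_{\tilde H}\le\tau_H$, since the slope of $\tilde H$ is $\kappa$ wherever the two curves differ. By (5), the full-speed plan of $\tilde H$ is optimal for the relaxation.

All slopes of $\tilde H$ are at least $\kappa$. Hence each dropped row holds:
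$$a'_r\Delta U_t+b'_r\Delta W_t\le(a'_r+b'_r\kappa)\Delta U_t\le\Delta U_t\le c_t.$$
Lemma 2.4 with $E=\bar U$ turns this plan into an optimal solution of $LP$.

Each case uses at most one computation of critical pits and $O(nT)$ other operations. □

### 3.2 Two resources with varying capacities

**Theorem 3.4** *Assume (A1) and (A2), with $R=2$, $(a_1,b_1)=(1,0)$ and $(a_2,b_2)=(0,1)$. Then $LP(\ell)$ can be solved in strongly polynomial time.*

**Proof.** The constraints of $AP$ are $\ell_t\le\Delta U_t\le c_{1t}$, $0\le\Delta W_t\le c_{2t}$, $U_t\le\bar U$ and $W_t\ge\sigma_jU_t-\eta_j$. Each involves at most two variables. Linear programs with at most two variables per inequality, and any objective, are solvable in strongly polynomial time [4]. Now apply Theorem 2.2. □

This also covers a limit on ore together with a limit on total tonnage, when $u\ge0$. Take $u+w$ as the second attribute and write $p(t)=(\alpha_t+\beta_t)u-\beta_t(u+w)$.

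## 4 Two resources can encode any linear program

Some special linear programs are known to be as hard as the general one. Examples are two-commodity flow [8] and several combinatorial relaxations [12]. We prove the same for two classes just outside the scope of Section 3.

**Theorem 4.1** *Fix a rational $\delta\in(0,1)$. Given a rational system $Az=b$, $z\ge0$, one can construct a number $\Gamma$ and an instance of $LP$ whose value is $\Gamma$ if and only if the system is solvable. In that case, any optimal schedule yields a solution. The construction uses a linear number of arithmetic operations on numbers of polynomial size.*

*The instance has $R=2$, nonnegative weights, profits $\delta^{t-1}p$, and a precedence graph made of disjoint paths. It can be required to satisfy either of the following:*

(a) *all capacities equal $1$;*

(b) *$p=q^1$, and $c_{1t}/c_{2t}$ decreases at every step except the last.*

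In (a), only the rank condition of Theorem 3.1 can fail, and the rank is at most three. In (b), assumption (A1) holds and (A2) fails at one step. Linear optimization reduces to feasibility by duality. A strongly polynomial algorithm for either class would therefore give one for all linear programs.

**Proof.** *Normal form.* Clear denominators. By Cramer's rule, a solvable system has a solution with all entries at most
$$D=\prod_i\Big(1+|b_i|+\sum_j|A_{ij}|\Big).$$
Substitute $z=Dy$. Add variables $\bar y_j\ge0$ and rows $y_j+\bar y_j=1$, and use them to remove all negative coefficients.

If a right-hand side is now negative, the system is infeasible, and we replace it by a fixed infeasible system of the form (6) below. To each row with right-hand side zero, add $y_1+\bar y_1=1$. After scaling and renaming, the system is
$$Ay=\mathbf 1,\qquad y\in[0,1]^N,\tag{6}$$
where $A\ge0$ has $M\ge2$ rows and no zero column.

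*The items.* For each column $j$, create a path. It consists of the items $v_{ij}$ with $A_{ij}>0$, in increasing order of $i$, followed by a last item $z_j$. Put $d_t=\delta^{t-1}$. Each construction below chooses numbers $\varepsilon_i>0$ and resource prices $\pi_{rt}\ge0$. We write
$$h_j=\sum_i\varepsilon_iA_{ij},\qquad h=\sum_i\varepsilon_i,\qquad \bar p_v(t)=d_tp_v-\pi_{1t}q^1_v-\pi_{2t}q^2_v.$$

*Construction (a).* Let $T=M$, $\varepsilon_i=2-d_i^2$ and $K=2h/d_T$. All capacities are $1$, and there is one extra isolated item $f$.

| Item | $q^1$ | $q^2$ | $p$ |
|---|---|---|---|
| $v_{ij}$ | $A_{ij}$ | $0$ | $2d_iA_{ij}$ |
| $z_j$ | $0$ | $h_j/h$ | $h_j/d_T$ |
| $f$ | $0$ | $T-1$ | $K(T-1)$ |

With $\pi_{1t}=2+d_t^2$ and $\pi_{2t}=K(d_t-d_T)$, we get
$$\bar p_{v_{ij}}(t)=-A_{ij}\big(\varepsilon_i+(d_t-d_i)^2\big),\qquad \bar p_{z_j}(t)=h_j\Big(1-\frac{d_t-d_T}{d_T}\Big).$$
Item $f$ has $\bar p_f(t)=F$ in every period, where $F=K(T-1)d_T>0$.

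*Construction (b).* Let $T=M+1$, $\varepsilon_i=2i$ and $F=0$.

| Item | $q^1=p$ | $q^2$ |
|---|---|---|
| $v_{ij}$ | $A_{ij}$ | $i^2A_{ij}$ |
| $z_j$ | $2h_j/d_T$ | $h_j/4$ |

A period $t\le M$ has capacities $(1,t^2)$ and prices $(d_t+t,\,1/t)$. In such a period,
$$\bar p_{v_{ij}}(t)=-A_{ij}\big(2i+(t-i)^2/t\big),\qquad\bar p_{z_j}(t)<0.$$
Period $T$ has capacities $(2h/d_T,\,h/4)$ and prices $(0,4)$. There,
$$\bar p_{v_{ij}}(T)=A_{ij}(d_T-4i^2)<-2iA_{ij},\qquad\bar p_{z_j}(T)=h_j.$$

*The bound.* In both constructions, $\bar p_{v_{ij}}(t)\le-\varepsilon_iA_{ij}$ with equality exactly at $t=i$. Likewise $\bar p_{z_j}(t)\le h_j$ with equality exactly at $t=T$. Put $\Gamma=F+\sum_{r,t}\pi_{rt}c_{rt}$. The value of a feasible schedule is
$$\sum_{r,t}\pi_{rt}\,q^r\cdot\Delta x^t+\sum_{v,t}\bar p_v(t)\,\Delta x_v^t\ \le\ \Gamma+\sum_{A_{ij}>0}\varepsilon_iA_{ij}\big(x^T_{z_j}-x^T_{v_{ij}}\big)\ \le\ \Gamma,$$
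where the last step uses the precedence constraints.

Suppose that the value is $\Gamma$. Then $v_{ij}$ is mined only in period $i$, and $z_j$ only in period $T$. All items on path $j$ are mined to the same extent $y_j$. Resource 1 is fully used in each period $i\le M$, because its price is positive. In that period only the items $v_{ij}$ use it, so $(Ay)_i=1$. Thus $y$ solves (6).

Conversely, let $y$ solve (6). Mine the fraction $y_j$ of $v_{ij}$ in period $i$, and the same fraction of $z_j$ in period $T$. In (a), also spread $f$ evenly over the first $T-1$ periods. This respects precedence. Since $Ay=\mathbf 1$ and $\sum_jh_jy_j=h$, every capacity is met exactly. Both inequalities in the bound are then equalities. □

## 5 A numerical example

We report no computational experiments, but two blocks suffice to show why target pits are needed. Let the blocks have $(u,w)=(1,0)$ and $(1,2)$, with the first preceding the second. Take two periods with $p(t)=0.9^{\,t-1}(5u-w)$, and allow one unit of ore and one unit of waste per period. Then $\bar U=2$ and $\psi(s)=\max\{0,2s-2\}$.

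Every plan has $W_1\ge W_2-1$ and $W_2\ge2U_2-2$. Its value is therefore at most $0.5U_1+2.5U_2+2.1\le7.6$. The plan $(U_1,W_1)=(1,1)$, $(U_2,W_2)=(2,2)$ attains this bound.

Algorithm 1 takes the whole mine as its target in both periods, with $\theta_1=\frac12$ and $\theta_2=1$. It returns $x^1=(\frac12,\frac12)$ and $x^2=(1,1)$.

| Method | Value | Status |
|---|---|---|
| Separate periods with accumulated capacities | 7.70 | Infeasible |
| Best schedule with every $x^t$ on the path $X$ | 6.35 | Feasible, not optimal |
| Algorithm 1 | 7.60 | Optimal |

The optimal schedule removes waste ahead of need, so that the second period can deliver a full unit of ore.

## References

[1] Bienstock, D. and M. Zuckerberg, *Solving LP relaxations of large-scale precedence constrained problems*, in: *Proceedings of IPCO 2010*, LNCS **6080**, pp. 1–14.

[2] Chacon, R. V. and J. B. Walsh, *One-dimensional potential embedding*, in: *Séminaire de Probabilités X*, Lecture Notes in Mathematics **511** (1976), pp. 19–23.

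[3] Chicoisne, R., D. Espinoza, M. Goycoolea, E. Moreno and E. Rubio, *A new algorithm for the open-pit mine production scheduling problem*, Operations Research **60** (2012), pp. 517–528.

[4] Dadush, D., Z. K. Koh, B. Natura, N. Olver and L. A. Végh, *A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column*, in: *Proceedings of STOC 2024*.

[5] Gallo, G., M. D. Grigoriadis and R. E. Tarjan, *A fast parametric maximum flow algorithm and applications*, SIAM Journal on Computing **18** (1989), pp. 30–55.

[6] Godoy, M. C., M. F. Del Castillo and R. Dimitrakopoulos, *Optimal mining rates revisited: Managing mining equipment and geological risk at a given mine setup*, Les Cahiers du GERAD G-2015-92 (2015).

[7] Godoy, M. and R. Dimitrakopoulos, *Managing risk and waste mining in long-term production scheduling of open-pit mines*, SME Transactions **316** (2004), pp. 43–50.

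[8] Itai, A., *Two-commodity flow*, Journal of the ACM **25** (1978), pp. 596–611.

[9] Megiddo, N., *Linear programming in linear time when the dimension is fixed*, Journal of the ACM **31** (1984), pp. 114–127.

[10] Moreno, E., D. Espinoza and M. Goycoolea, *Large-scale multi-period precedence constrained knapsack problem: A mining application*, Electronic Notes in Discrete Mathematics **36** (2010), pp. 407–414.

[11] Muñoz, G., D. Espinoza, M. Goycoolea, E. Moreno, M. Queyranne and O. Rivera, *A study of the Bienstock–Zuckerberg algorithm: Applications in mining and resource constrained project scheduling*, arXiv:1607.01104 (2016).

[12] Průša, D. and T. Werner, *Solving LP relaxations of some NP-hard problems is as hard as solving any linear program*, SIAM Journal on Optimization **29** (2019), pp. 1745–1771.

[13] Tan, S. and R. V. Ramani, *Optimization models for scheduling ore and waste production in open pit mines*, in: *Proceedings of the 23rd APCOM Symposium* (1992).

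[14] Zemel, E., *An O(n) algorithm for the linear multiple choice knapsack problem and related problems*, Information Processing Letters **18** (1984), pp. 123–128. The method builds on [9].
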